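# Parallel synchronous alternating iterative methods with noncommuting weighting matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Climent, Perea, Tortosa, and Zamora [Math. Comp. 73 (2004), 691–717] proved that three nonstationary parallel methods, Models A, 1, and 2, converge for weak nonnegative multisplittings of the second type of a monotone matrix $A$, provided that the weighting matrices are scalar or commute with $A$. We replace this hypothesis by a strictly weaker inequality that can be tested by linear programming. In particular, the weights may differ from scalar weights by any relative amount $\varepsilon\le 1/\rho(A^{-1}|A|)$. This bound is exact for every monotone matrix with a checkerboard sign pattern, and it is optimal within a factor of two for every nonsingular $M$-matrix. For prescribed weights and an irreducible nonsingular $M$-matrix, we give a sufficient and a necessary condition for convergence with all multisplittings of the second type. The two conditions differ only in an exponent that depends on the sparsity of $A$. We also determine the monotone matrices for which Model 1 needs no hypothesis on the weights.

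## 1. Introduction

Consider a real linear system

$$Ax=b,\tag{1}$$

where the $n\times n$ matrix $A$ is monotone, that is, nonsingular with $A^{-1}\ge0$. In the multisplitting method of O'Leary and White [12], $p$ processors work with splittings $A=M_l-N_l$. Their results are combined by nonnegative diagonal matrices $E_l$ whose sum is $I$. The nonstationary versions of this method have the form

$$x^{(k+1)}=x^{(k)}+\sum_{l=1}^pE_l^{(k)}G_l^{(k)}\,(b-Ax^{(k)}),\qquad k=0,1,2,\dots,\tag{2}$$

where $G_l^{(k)}$ describes the local iterations of the $l$th processor. At step $k$ the residual is multiplied by

$$S^{(k)}=I-A\sum_{l=1}^pE_l^{(k)}G_l^{(k)}.\tag{3}$$

Thus (2) converges for every initial vector exactly when $S^{(k)}\cdots S^{(0)}\to0$.

Bru, Elsner, and Neumann [5] proved the convergence of their Model A for weak nonnegative splittings of the first type (see Section 2) and arbitrary weights. For splittings of the second type, Climent and Perea [7] treated the stationary method under the hypothesis

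$$AE_l=E_lA,\qquad l=1,\dots,p.\tag{4}$$

Climent, Perea, Tortosa, and Zamora [8] introduced the alternating Models 1 and 2. For the second type, they proved the convergence of Models A and 2 under (4), and that of Model 1 for scalar weights [8, Theorems 7, 16(ii), and 12(ii)]. If $A$ is irreducible, (4) itself forces the weights to be scalar.

Following Migallón, Penadés, and Szyld [11], the authors of [8] also allow general weights, but only when the numbers of local iterations exceed a bound that depends on the splittings. Later work on the second type concerns rectangular matrices [9], sequential alternating methods for singular systems [16], and two-stage methods under another commutation hypothesis [15]. To our knowledge, no condition weaker than (4) has been shown to give convergence for all splittings of the second type and all numbers of local iterations.

The purpose of this paper is to give such a condition and to determine how far it can be relaxed. We replace (4) by

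$$y^T\,|AE_l-F_lA|\le y^TF_lA,\qquad l=1,\dots,p,\tag{5}$$

where $y$ is a positive vector and the $F_l$ are any other weighting matrices. The inequality is imposed on each fully indecomposable diagonal block of $A$, and it does not involve the splittings. We do not claim that (5) is necessary for each individual choice of weights. We do show that the explicit criteria derived from it are exact for one large class of matrices, and nearly so for others. The results of [8] for the first type and for $P$-regular splittings are not considered here.

Section 2 contains notation and preliminary results, and Section 3 describes the sequential iterations carried out inside a processor. In Section 4 we prove the convergence of (2) under (5). In Section 5 we apply this result to the three models and establish the converse results. Section 6 contains examples, including the Laplace equation.

## 2. Preliminary results

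Inequalities and absolute values are entrywise. We write $e_i$ for the $i$th coordinate vector, $\mathbf 1$ for the vector of ones, $X\circ Y$ for the entrywise product, and $E(i)$ for the $i$th diagonal entry of a diagonal matrix $E$. A **signature matrix** is a diagonal matrix with diagonal entries $\pm1$. We use Perron–Frobenius theory [4] freely. In particular, if $H\ge0$ and $Hx\ge\lambda x$ for some nonzero $x\ge0$, then $\rho(H)\ge\lambda$.

Throughout the paper $A$ is monotone, and

$$B=A^{-1},\qquad c(A)=\rho(B|A|).$$

The number $c(A)$ is the optimally scaled condition number of Bauer [1].

An **$M$-matrix** will mean a monotone matrix with nonpositive off-diagonal entries. We write it as $A=D(I-J)$, where $D$ is its diagonal and $J\ge0$ is its Jacobi matrix, and we put $\varrho=\rho(J)<1$. In this case $B|A|=I+2J+2J^2+\cdots$, so

$$c(A)=\frac{1+\varrho}{1-\varrho}.\tag{6}$$

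**Definition 1.** A splitting $A=M-N$ with $M^{-1}\ge0$ is **weak nonnegative of the first type** if $M^{-1}N\ge0$, and **of the second type** if $NM^{-1}\ge0$. A **weighting family** $\{E_l\}_{l=1}^p$ consists of nonnegative diagonal matrices with sum $I$. A **multisplitting of the second type** $\{(M_l,N_l,E_l)\}_{l=1}^p$ consists of $p$ splittings of the second type and a weighting family.

It is convenient to describe a splitting by the matrix $M^{-1}$. For $0\le\beta\le1$, let

$$\mathcal G_\beta=\mathcal G_\beta(A)=\{G:\ G\ge0,\ \ AG\le I,\ \ \mathbf 1^TG\ge\beta\,\mathbf 1^TB\}.$$

These conditions apply to each column separately. Hence a matrix belongs to $\mathcal G_\beta$ if each of its columns is the corresponding column of some member of $\mathcal G_\beta$.

**Lemma 1.**

(i) *The set $\mathcal G_\beta$ is compact, and its members satisfy $0\le G\le B$.*

(ii) *If $\beta>0$ and $G^{(k)}\in\mathcal G_\beta$ for all $k$, then $(I-AG^{(k)})\cdots(I-AG^{(0)})\to0$.*

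(iii) *The matrices $M^{-1}$ of the splittings of the second type are exactly the members of $\bigcup_{\beta>0}\mathcal G_\beta$.*

*Proof.* Part (i) follows from $B-G=B(I-AG)\ge0$.

For (ii), put $z^T=\mathbf 1^TB>0$. Every $G\in\mathcal G_\beta$ satisfies $I-AG\ge0$ and $z^T(I-AG)\le(1-\beta)z^T$, which gives the assertion.

By (ii), the members of $\mathcal G_\beta$ are nonsingular when $\beta>0$. Part (iii) now follows because $NM^{-1}=I-AM^{-1}$ and a nonsingular nonnegative matrix has positive column sums. □

**Definition 2.** A nonsingular $n\times n$ matrix is **fully indecomposable** if it has no $(n-a)\times a$ zero submatrix with $0<a<n$.

A fully indecomposable matrix is irreducible, and an irreducible matrix with nonzero diagonal entries is fully indecomposable. There are permutation matrices $P,Q$ such that $PAQ$ is block upper triangular with fully indecomposable diagonal blocks [6, Section 4.2]. We call these the **blocks of $A$**. They are monotone. The corresponding blocks of a weighting matrix $E$ are the diagonal blocks of $Q^TEQ$.

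**Lemma 2.** *If $A$ is fully indecomposable, then $B|A|$ is irreducible.*

*Proof.* Since $B\ge0$ is nonsingular, $B\ge\delta\Pi$ for some $\delta>0$ and some permutation matrix $\Pi$. Then $B|A|\ge\delta\Pi|A|$. The zero pattern of the last matrix is fully indecomposable, hence irreducible. □

The next lemma is a form of Kingman's convexity theorem [10].

**Lemma 3.** *Let $J\ge0$, and let $X$ be a random matrix with positive entries that takes finitely many values. Put $\widehat X_{im}=\exp(\mathbb E\log X_{im})$. Then some value of $X$ satisfies $\rho(J\circ X)\ge\rho(J\circ\widehat X)$.*

*Proof.* Apply Jensen's inequality to each product occurring in an entry of the $k$th power. This gives $(J\circ\widehat X)^k\le\mathbb E[(J\circ X)^k]$, so

$$\|(J\circ\widehat X)^k\|_\infty\le\max_X\|(J\circ X)^k\|_\infty.$$

Take $k$th roots and let $k\to\infty$. □

## 3. Sequential alternating iterative methods

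One iteration with a splitting $A=M-N$ is the map $x\mapsto x+M^{-1}(b-Ax)$. Given splittings $A=M_j-N_j$, $j=1,\dots,q$, an **alternating step** consists of $\mu_1$ iterations with the first splitting, then $\mu_2$ with the second, and so on.

Such a step induces a splitting of the same type; see Benzi and Szyld [2] for the first type and [8, Theorem 2] for the second. We need this fact in a form that is uniform in the $\mu_j$.

**Lemma 4.** *If $M_j^{-1}\in\mathcal G_\beta$ and $\mu_j\ge1$ for all $j$, then the alternating step has the form $x\mapsto x+G(b-Ax)$ with $G\in\mathcal G_\beta$.*

*Proof.* A step with $G'\in\mathcal G_\beta$ followed by a step with $G''\in\mathcal G_\beta$ is a step with $G=G'+G''(I-AG')$. We have $G\ge G'$ and $I-AG=(I-AG'')(I-AG')\ge0$, so $G\in\mathcal G_\beta$. The result follows by induction. □

## 4. Parallel synchronous iterative methods

We now state the hypothesis that replaces (4).

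**Definition 3.** Let $y>0$. A weighting family $\{E_l\}$ is **$y$-admissible** for $A$ if (5) holds for some weighting family $\{F_l\}$.

A finite collection of weighting families is **admissible** for $A$ if, for each block $A'$ of $A$, there is one vector $y>0$ such that the corresponding blocks of every family in the collection are $y$-admissible for $A'$.

The matrices $F_l$ may be different for different families. With $v_l=F_ly$, condition (5) becomes

$$v_l\ge0,\qquad\sum_lv_l=y,\qquad\sum_i|A_{im}|\,\bigl|y_iE_l(m)-(v_l)_i\bigr|\le\sum_iA_{im}(v_l)_i\quad\text{for all }l,m.$$

By homogeneity we may require $y\ge\mathbf 1$. So admissibility is decided by one linear feasibility problem for each block.

Before the convergence theorem we need a technical result.

**Lemma 5.** *Let $A$ be fully indecomposable, and assume that (5) holds with $y>0$. Then, for each $l$, either $F_l$ is nonsingular or $F_l=E_l=0$.*

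*Proof.* Omit the index $l$. Put $C=AE-FA$ and $v^T=y^TFA$, so that $v^T\ge y^T|C|\ge0$. Let

$$Z=\{i:F(i)=0\},\qquad K=\{m:B_{mi}>0\text{ for some }i\in Z\}.$$

Since $B$ is nonsingular, $|K|\ge|Z|$.

For $i\in Z$ we have $v^TBe_i=y_iF(i)=0$. Therefore $v_m=0$, and hence $Ce_m=0$, for all $m\in K$. It follows that $0=CBe_i=AEBe_i$ for $i\in Z$, so $E(m)=0$ for $m\in K$. Consequently $FAe_m=AEe_m-Ce_m=0$ for $m\in K$. This means that $A_{im}=0$ whenever $i\notin Z$ and $m\in K$.

By full indecomposability, $|Z|$ is $0$ or $n$. In the second case $|K|=n$, and $F=E=0$. □

**Theorem 1.** *Let $A$ be monotone and let $0<\beta\le1$. Assume that every weighting family in (2) belongs to a fixed finite admissible collection, and that $G_l^{(k)}\in\mathcal G_\beta$ for all $k$ and $l$. Then (2) converges to the solution $\xi$ of (1) for every $x^{(0)}$. More precisely,*

$$\|x^{(k)}-\xi\|_\infty\le K_0\,\theta^k\,\|x^{(0)}-\xi\|_\infty,$$

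*where $K_0$ and $\theta<1$ depend only on $A$, $\beta$, and the collection.*

*Proof.* Let $\mathcal S$ be the set of all matrices (3) allowed by the hypotheses. It is compact by Lemma 1. It suffices to find an operator norm and an integer $L$ such that every product of $L$ members of $\mathcal S$ has norm less than $1$.

In Steps 1–3 we assume that $A$ is fully indecomposable. We discard the indices with $E_l=F_l=0$, so that every $F_l$ is nonsingular by Lemma 5. As in [8], we measure residuals with a positive vector, using the norm $\|r\|=y^T|r|$.

*Step 1: the norm does not increase.* Let $S=I-A\sum_lE_lG_l\in\mathcal S$, and put

$$R_l=I-AG_l\ge0,\qquad C_l=AE_l-F_lA,\qquad w_l^T=y^T(F_lA-|C_l|)\ge0.$$

Then $\sum_lC_l=0$ and $S=\sum_l(F_lR_l-C_lG_l)$. In coordinates,

$$(Sr)_i=\sum_{l,s}F_l(i)(R_l)_{is}\,r_s-\sum_{l,m,s}(C_l)_{im}(G_l)_{ms}\,r_s.\tag{7}$$

The triangle inequality gives

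$$\|Sr\|\le\sum_ly^T(F_lR_l+|C_l|G_l)\,|r|=\|r\|-\sum_lw_l^TG_l|r|\le\|r\|.\tag{8}$$

Summing (5) over $l$ also shows that $u^T=y^TA$ is nonnegative.

*Step 2: the case of equality.* Suppose that $\|Sr\|=\|r\|$ and $r_s\ne0$. We claim that

(a) if $(R_l)_{is}>0$ for some $l$, then $(Sr)_i\neq0$;

(b) if $u_m>0$, then $(G_l)_{ms}=0$ for some $l$.

Equality in (8) implies that, for each $i$, no two terms of (7), taken with their signs, have opposite signs. Since $F_l(i)>0$, this proves (a).

To prove (b), suppose that $(G_l)_{ms}>0$ for all $l$. For each $i$, no two of the numbers $(C_l)_{im}$ then have opposite signs. Their sum over $l$ is zero, so they all vanish. Hence $\sum_l(w_l)_m=u_m>0$, and

$$\sum_lw_l^TG_l|r|\ge\sum_l(w_l)_m(G_l)_{ms}|r_s|>0.$$

This contradicts equality in (8).

*Step 3: equality cannot persist.* Suppose that there are products of norm $1$ of every length. By compactness and a diagonal argument, there are matrices $S^{(k)}\in\mathcal S$ and vectors $r^{(k+1)}=S^{(k)}r^{(k)}$ with $\|r^{(k)}\|=1$ for all $k\ge0$. Fix a representation (3) of each $S^{(k)}$. Since $u^TB|r^{(0)}|=1$, there is an index $m$ with

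$$u_m>0,\qquad(B|r^{(0)}|)_m>0.$$

We define a matrix $\widehat G^{(k)}$ column by column. If $r_s^{(k)}\ne0$, we use (b) to choose $l$ with $(G_l^{(k)})_{ms}=0$. Otherwise we choose any $l$. Column $s$ of $\widehat G^{(k)}$ is column $s$ of the chosen $G_l^{(k)}$. Then $\widehat G^{(k)}\in\mathcal G_\beta$. Put

$$v^{(0)}=|r^{(0)}|,\qquad v^{(k+1)}=(I-A\widehat G^{(k)})v^{(k)}.$$

By (a) and induction, the support of $v^{(k)}$ is contained in that of $r^{(k)}$. Hence $(\widehat G^{(k)}v^{(k)})_m=0$. Since $Bv^{(k+1)}=Bv^{(k)}-\widehat G^{(k)}v^{(k)}$, we obtain

$$(Bv^{(k)})_m=(B|r^{(0)}|)_m>0\qquad\text{for all }k.$$

But $v^{(k)}\to0$ by Lemma 1(ii). This contradiction proves the theorem for fully indecomposable $A$.

*Step 4: the general case.* Replace $A$, $G_l$, and $E_l$ by $PAQ$, $Q^TG_lP^T$, and $Q^TE_lQ$. This replaces $S$ by $PSP^T$, so we may assume that $A$ is block upper triangular. Since $0\le G\le B$, every $G\in\mathcal G_\beta$ has the same block form, and so does every $S\in\mathcal S$.

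For a block $A'$ of $A$, the corresponding block $G'$ of $G$ is nonsingular and lies in $\mathcal G_0(A')$. By compactness, all these blocks lie in $\mathcal G_{\beta'}(A')$ for some $\beta'>0$. By the case already proved, there is an $L$ such that every diagonal block of every product of length $L$ has $\infty$-norm at most $1/4$. The remaining blocks of these products are bounded. For small $\delta>0$, a similarity with $\operatorname{diag}(I,\delta I,\delta^2I,\dots)$ therefore makes the $\infty$-norm of all these products at most $1/2$. □

Observe that equality is permitted in (5). This is what allows us to include the endpoint of the exact convergence range in Corollary 2.

## 5. Parallel synchronous alternating iterative methods

Consider $q$ multisplittings

$$\{(M_{j,l},N_{j,l},E_{j,l})\}_{l=1}^p,\qquad j=1,\dots,q,\tag{9}$$

and arbitrary integers $\mu(j,k,l)\ge1$. We recall the models of [5, 8].

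**Model A.** Here $q=1$. Processor $l$ applies $\mu(1,k,l)$ iterations of its splitting to $x^{(k)}$. The results are combined with the weights to form $x^{(k+1)}$.

**Model 1.** The $k$th global iteration consists of $q$ consecutive steps of Model A. The $j$th of them uses the $j$th multisplitting and the numbers $\mu(j,k,l)$.

**Model 2.** Here $E_{j,l}=E_l$ for all $j$. Processor $l$ applies to $x^{(k)}$ an alternating step with its $q$ splittings and the numbers $\mu(j,k,l)$. The results are then combined with the weights.

For $q=1$, Models 1 and 2 both reduce to Model A.

### 5.1. Convergence results for Models A, 1, and 2

The following theorem is our main result.

**Theorem 2.** *Let $A$ be monotone. Assume that the multisplittings (9) are of the second type and that their weighting families form an admissible collection. Then Models A, 1, and 2 converge geometrically to the solution of (1), for every initial vector and all $\mu(j,k,l)\ge1$.*

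*Proof.* By Lemma 1(iii), all the matrices $M_{j,l}^{-1}$ lie in one set $\mathcal G_\beta$ with $\beta>0$. By Lemma 4, each step of Model A or Model 2 has the form (2) with $G_l^{(k)}\in\mathcal G_\beta$. The same holds for each of the $q$ partial steps of Model 1. Now apply Theorem 1. □

We give two ways of measuring how far the weights are from being scalar. First, a weighting family is **$\varepsilon$-scalar** if there are numbers $\alpha_l\ge0$ with sum $1$ such that

$$|E_l-\alpha_lI|\le\varepsilon\,\alpha_lI,\qquad l=1,\dots,p.$$

Second, let $A$ be an $M$-matrix, and let all the weighting matrices be nonsingular. Define

$$\gamma_{im}=\max_{j,l}\frac{E_{j,l}(i)}{E_{j,l}(m)},\qquad J(t)=\bigl[J_{im}\,\gamma_{im}^{\,t}\bigr]\quad(t\ge0).\tag{10}$$

We have $\gamma_{im}\ge1$ because each family has sum $I$. The matrix $J(t)$ depends on the weights only through their ratios at neighbouring vertices of the graph of $A$.

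**Corollary 1.** *Let $A$ be monotone and let the multisplittings (9) be of the second type. Each of the following conditions implies admissibility, and hence the conclusion of Theorem 2.*

(i) *$AE_{j,l}=E_{j,l}A$ for all $j$ and $l$.*

(ii) *Each weighting family is $\varepsilon$-scalar, and $\varepsilon\,c(A)\le1$.*

(iii) *$A$ is an irreducible $M$-matrix, all weighting matrices are nonsingular, and $\rho(J(2))\le1$.*

*Proof.* (i) If $AE=EA$ and $A_{im}\ne0$, then $E(i)=E(m)$. Thus two columns having nonzero entries in a common row carry the same weight. The bipartite graph of a fully indecomposable block $A'$ is connected, so the corresponding block of $E$ is scalar. Take $F$ equal to that scalar matrix and $y^T=\mathbf 1^T(A')^{-1}$.

(ii) The matrix $Q^TB|A|Q$ is block triangular with diagonal blocks $(A')^{-1}|A'|$, so $c(A')\le c(A)$. We may therefore assume that $A$ is fully indecomposable. By Lemma 2 there is $u>0$ with $u^TB|A|=c(A)u^T$. Put $y^T=u^TB>0$ and, for each family, $F_l=\alpha_lI$. Then

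$$y^T|AE_l-F_lA|\le\varepsilon\alpha_l\,y^T|A|=\varepsilon\,c(A)\,\alpha_lu^T\le\alpha_lu^T=y^TF_lA.$$

(iii) Here $A$ is fully indecomposable. Let $z>0$ be a left Perron vector of $J(2)$. Take $y=D^{-1}z$ and $F=E$ for each weighting matrix $E$. The $m$th entry of $y^T(EA-|AE-EA|)$ is

$$z_mE(m)-\sum_iz_iJ_{im}\bigl(E(i)+|E(i)-E(m)|\bigr).\tag{11}$$

Moreover,

$$E(i)+|E(i)-E(m)|=\max\{E(m),\,2E(i)-E(m)\}\le(2\gamma_{im}-1)E(m)\le\gamma_{im}^2E(m).$$

Hence (11) is at least $z_mE(m)\bigl(1-\rho(J(2))\bigr)\ge0$. □

Part (i) contains Theorems 7, 12(ii), and 16(ii) of [8]. Part (ii) admits noncommuting weights for every nondiagonal monotone matrix.

### 5.2. Divergence results for $\varepsilon$-scalar weights

We say that given weighting families **admit divergence** in a model if there are multisplittings of the second type with these weights for which the model, with all $\mu(j,k,l)=1$, has an iteration matrix of spectral radius greater than $1$. The next lemma allows us to use singular matrices $G$ in the constructions.

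**Lemma 6.** *Let $G_{j,l}\in\mathcal G_0$ and $S_j=I-A\sum_lE_{j,l}G_{j,l}$. If $\rho(S_q\cdots S_1)>1$, then the weights admit divergence in Model 1, and in Model A if $q=1$.*

*Proof.* Replace $G_{j,l}$ by $(1-\beta)G_{j,l}+\beta B\in\mathcal G_\beta$. This replaces $S_j$ by $(1-\beta)S_j$. Take $\beta>0$ small and use Lemma 1(iii). The resulting iteration matrix is similar to $(1-\beta)^qS_q\cdots S_1$. □

For $0\le\varepsilon\le1$ and signature matrices $\Theta,\Sigma$, put

$$E_1=\tfrac12(I+\varepsilon\Theta),\quad E_2=\tfrac12(I-\varepsilon\Theta),\quad G_1=\tfrac12B(I-\Sigma),\quad G_2=\tfrac12B(I+\Sigma).$$

These weights are $\varepsilon$-scalar, and $G_1,G_2\in\mathcal G_0$. Since $E_1G_1+E_2G_2=\frac12(B-\varepsilon\Theta B\Sigma)$, the residual and the error are multiplied, respectively, by

$$S(\Theta,\Sigma)=\tfrac12(I+\varepsilon A\Theta B\Sigma),\qquad T(\Theta,\Sigma)=B\,S(\Theta,\Sigma)\,A=\tfrac12(I+\varepsilon\Theta B\Sigma A).\tag{12}$$

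The use of two signature matrices is borrowed from work on the componentwise distance to singularity; see Poljak and Rohn [13] and Rump [14].

We say that $A$ has a **checkerboard sign pattern** if $\Sigma A\Theta=|A|$ for some signature matrices $\Sigma,\Theta$. This includes every $M$-matrix with Property A, that is, with a bipartite graph. In that case we take $\Sigma=\Theta$ equal to $1$ on one vertex class and $-1$ on the other.

**Theorem 3.** *Let $A$ be monotone and let $0<\varepsilon\le1$.*

(i) *If $A$ has a checkerboard sign pattern and $\varepsilon\,c(A)>1$, then some $\varepsilon$-scalar family with $p=2$ admits divergence in Model A.*

(ii) *The same conclusion holds if $A$ is an $M$-matrix and $\varepsilon>(1-\varrho^2)/(1+\varrho^2)$.*

(iii) *If $A$ has at most $\nu$ nonzero entries in each row and $\varepsilon\,c(A)>\sqrt{8\nu}$, then, for some $q$, there are $q$ $\varepsilon$-scalar families with $p=2$ that admit divergence in Model 1.*

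*Proof.* In each case we verify the hypothesis of Lemma 6. Note that $T(\Theta,\Sigma)$ is similar to $\frac12(I+\varepsilon B\Sigma A\Theta)$.

(i) If $\Sigma A\Theta=|A|$, this matrix has the eigenvalue $(1+\varepsilon c(A))/2>1$.

(ii) Decreasing $\varepsilon$ if necessary, we may assume that $\varepsilon<1$. With $\kappa=(1+\varepsilon)/(1-\varepsilon)$, the hypothesis reads $\sqrt\kappa\,\varrho>1$.

Let $J_\Theta$ be obtained from $J$ by keeping the entries with $\Theta(i)\ne\Theta(m)$ and setting the others to zero. If the signs of $\Theta$ are independent and uniform, each off-diagonal entry is kept with probability $1/2$. By Lemma 3, some $\Theta$ satisfies

$$\lambda=\rho\bigl(J+(\kappa-1)J_\Theta\bigr)\ge\sqrt\kappa\,\varrho>1.$$

Let $x\ge0$ be a corresponding eigenvector, and put $H=(I-J)^{-1}J_\Theta\ge0$. Then

$$(\kappa-1)Hx=x+(\lambda-1)(I-J)^{-1}x\ge\lambda x,$$

so $\rho(H)>1/(\kappa-1)$. Since $\Theta A\Theta=D(I-J+2J_\Theta)$, we have $B\Theta A\Theta=I+2H$. Thus $\varepsilon B\Theta A\Theta$ has a real eigenvalue greater than $\varepsilon(\kappa+1)/(\kappa-1)=1$. Hence $\rho(T(\Theta,\Theta))>1$.

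(iii) We use Khintchine's inequality with Szarek's constant [17]: for independent uniform signs $\sigma_m$ and real $a_m$,

$$\mathbb E\Bigl|\sum_m\sigma_ma_m\Bigr|\ge\Bigl(\frac12\sum_ma_m^2\Bigr)^{1/2}.$$

Given a vector $r$, choose $\Sigma$ with $\Sigma r=|r|$, and put $v=B|r|$. Let $\Theta$ have independent uniform signs. The variable $(A\Theta v)_i$ is symmetric and is a sum of at most $\nu$ nonzero terms. Therefore

$$\mathbb E\,|(S(\Theta,\Sigma)r)_i|=\tfrac12\,\mathbb E\,|r_i+\varepsilon(A\Theta v)_i|\ge\frac\varepsilon2\,\mathbb E\,|(A\Theta v)_i|\ge\frac{\varepsilon}{\sqrt{8\nu}}\,(|A|v)_i.$$

Choose a nonzero $y\ge0$ with $y^T|A|B=c(A)y^T$. Then, for some $\Theta$,

$$y^T|S(\Theta,\Sigma)r|\ge\frac{\varepsilon\,c(A)}{\sqrt{8\nu}}\;y^T|r|.$$

Starting from $r=\mathbf 1$ and repeating, we obtain products of the matrices $S(\Theta,\Sigma)$ whose norms grow exponentially.

For a finite set of matrices, the theorem of Berger and Wang [3] states that

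$$\lim_{k\to\infty}\max_\Pi\|\Pi\|^{1/k}=\limsup_{k\to\infty}\max_\Pi\rho(\Pi)^{1/k},$$

where $\Pi$ ranges over the products of length $k$. Hence some product has spectral radius greater than $1$. □

Combining Corollary 1(ii), Theorem 3(i), and (6) gives an exact criterion.

**Corollary 2.** *Let $A$ be monotone with a checkerboard sign pattern, and let $0\le\varepsilon\le1$. Models A, 1, and 2 converge for all multisplittings of the second type with $\varepsilon$-scalar weights, all $\mu(j,k,l)\ge1$, and all initial vectors if and only if*

$$\varepsilon\le\frac1{\rho(A^{-1}|A|)}.$$

*For an $M$-matrix with Property A, this condition is $\varepsilon\le(1-\varrho)/(1+\varrho)$.*

For an arbitrary $M$-matrix, Theorem 3(ii) places the threshold between

$$\frac{1-\varrho}{1+\varrho}\qquad\text{and}\qquad\frac{1-\varrho^2}{1+\varrho^2}.$$

The ratio of these bounds is less than $2$, whatever the order of $A$.

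We next determine when the hypothesis on the weights can be omitted altogether.

**Theorem 4.** *Let $A$ be monotone. Model 1 converges for all $p$ and $q$, all multisplittings of the second type, all $\mu(j,k,l)\ge1$, and all initial vectors if and only if $PAQ$ is triangular for some permutation matrices $P,Q$.*

*Proof.* If $PAQ$ is triangular, all blocks have order $1$. Every finite collection of weighting families is then admissible, and Theorem 2 applies.

Otherwise some block has order at least $2$. Take $\varepsilon=1$ in (12). By Lemma 6, it suffices to find a product of matrices $T(\Theta,\Sigma)$ with spectral radius greater than $1$. After permutation these matrices are block triangular, and their diagonal blocks have the form (12) for the blocks of $A$. So we may assume that $A$ is fully indecomposable and $n\ge2$.

Let $\Theta=\operatorname{diag}(1,-1,\dots,-1)$ and $z^{(0)}=e_1$. Choose $\Sigma_k$ with $\Sigma_kAz^{(k)}=|Az^{(k)}|$, and put

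$$z^{(k+1)}=T(\Theta,\Sigma_k)z^{(k)}=\tfrac12\bigl(z^{(k)}+\Theta B|Az^{(k)}|\bigr).$$

Since $B|Az|\ge|z|$ for every $z$, the vectors $\Theta z^{(k)}$ are nondecreasing.

If they were bounded, $z^{(k)}$ would converge to a vector $z$ with $z_1\ge1$ and $B|Az|=\Theta z$. Then

$$B(|Az|+Az)=2z_1e_1.$$

As $B\ge0$ and $|Az|+Az\ge0$, some column of $B$ would be a positive multiple of $e_1$. The first column of $A$ would then have only one nonzero entry, contrary to full indecomposability. Hence $|z_i^{(k)}|\to\infty$ for some $i$.

The matrices $T(\Theta',I)=\frac12(I+\Theta')$ include every projection $e_se_s^T$. If $s\ne m$ and $\Sigma Ae_m=|A|e_m$, then

$$e_se_s^T\,T(I,\Sigma)\,e_me_m^T=\tfrac12(B|A|)_{sm}\,e_se_m^T.$$

By Lemma 2, some product of the matrices $T$ therefore equals $\tau e_1e_i^T$ with $\tau\ne0$. The product

$$\tau e_1e_i^T\,T(\Theta,\Sigma_{k-1})\cdots T(\Theta,\Sigma_0)$$

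has the eigenvalue $\tau z_i^{(k)}$, whose modulus exceeds $1$ for large $k$. □

### 5.3. Divergence results for prescribed weights

In Section 5.2 the weights were chosen to produce divergence. The next result applies to any given weighting family. It shows that the condition of Corollary 1(iii) becomes necessary when its exponent is changed.

**Theorem 5.** *Let $A$ be an irreducible $M$-matrix of order $n\ge2$, with at most $d$ nonzero off-diagonal entries in each column. Let $\{E_l\}_{l=1}^p$ be a weighting family of nonzero matrices. This family admits divergence in Model A in each of the following cases.*

(i) *Some $E_l$ is singular.*

(ii) *Every $E_l$ is nonsingular and $\rho\bigl(J(\tfrac1{6d})\bigr)>1$, where $J(t)$ is defined by (10) with $q=1$.*

*Proof.* Multiplying $A$, $M_l$, and $N_l$ on the left by a positive diagonal matrix changes neither the iteration matrices nor the type of the splittings. So we assume that $A=I-J$.

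(i) Since $E_l$ is nonzero and $A$ is irreducible, there are indices $i,m$ with $E_l(i)=0<E_l(m)$ and $J_{im}>0$. Take $G_l=Be_ie_i^T\in\mathcal G_0$, and let the other matrices $G$ be zero. Then $I-AE_lG_l$ has the eigenvalue

$$1-(AE_lB)_{ii}=1+\sum_sJ_{is}E_l(s)B_{si}.$$

This exceeds $1$ because $B>0$, and Lemma 6 applies.

(ii) We first select a suitable set of entries of $J$. Put $\Gamma(m)=\{i:J_{im}>0\}$, so that $|\Gamma(m)|\le d$ and $m\notin\Gamma(m)$. Form a random set $Y$ by including each index independently with probability $1/(2d)$, and let

$$Z=\{i\in Y:\ \Gamma(i)\cap Y=\emptyset\}.$$

Let $U$ be the complement of $Z$. By construction, the submatrix $J_{ZZ}$ is zero.

Call a pair $(i,m)$ *marked* if $\Gamma(m)\cap Z=\{i\}$. In that case $i\in Z$ and $m\in U$. A pair with $J_{im}>0$ is certainly marked if $i\in Y$ and $Y$ avoids $\Gamma(i)\cup(\Gamma(m)\setminus\{i\})$. This set has at most $2d-1$ elements and does not contain $i$. So the pair is marked with probability at least

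$$\frac1{2d}\Bigl(1-\frac1{2d}\Bigr)^{2d-1}\ge\frac1{2ed}>\frac1{6d}.$$

Let $\widetilde J$ be obtained from $J$ by multiplying each marked entry $J_{im}$ by $\gamma_{im}\ge1$. By Lemma 3, we can fix $Y$ so that

$$\lambda=\rho(\widetilde J)\ge\rho\bigl(J(\tfrac1{6d})\bigr)>1.$$

Let $x>0$ be a Perron vector of $\widetilde J$, and put $H=J_{UU}+J_{UZ}\widetilde J_{ZU}$. Since $\widetilde J_{ZU}x_U=\lambda x_Z\ge x_Z$, we have

$$Hx_U\ge J_{UU}x_U+J_{UZ}x_Z=\lambda x_U.$$

Hence $\rho(H)>1$.

We now construct the matrices $G_l$. Put $\tau=\min_{l,i}E_l(i)\in(0,1]$. For $m\in U$, let

$$g_m=e_m+\sum_{i\in Z}J_{im}e_i.$$

Then $g_m\ge0$ and $Ag_m\le g_m-Je_m\le e_m$. Define column $m$ of the matrices $G_l$ as follows.

- If $m\in Z$, it is zero for every $l$.
- If $(i,m)$ is marked for some $i$, choose $l$ with $E_l(i)=\gamma_{im}E_l(m)$. The column is $\tau g_m/E_l(m)$ for this $l$, and zero for the others.
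- For the remaining $m\in U$, it is $\tau g_m$ for every $l$.

All the scalar factors lie in $[0,1]$, so $G_l\in\mathcal G_0$. The matrix $G=\sum_lE_lG_l$ satisfies

$$Ge_m=0\quad(m\in Z),\qquad Ge_m=\tau\Bigl(e_m+\sum_{i\in Z}\widetilde J_{im}e_i\Bigr)\quad(m\in U).$$

Thus $I-AG$ is block triangular with respect to $U$ and $Z$, and its $UU$ block is $I-\tau(I-H)$. It has the eigenvalue $1+\tau(\rho(H)-1)>1$, and Lemma 6 applies. □

For an irreducible $M$-matrix and nonsingular weights, therefore, $\rho(J(2))\le1$ is sufficient and $\rho(J(\frac1{6d}))\le1$ is necessary for convergence with all splittings of the second type. The gap between the exponents does not depend on $n$, on $p$, or on the conditioning of $A$.

## 6. Examples

**Example 1.** Let

$$A=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\qquad E_1=\begin{bmatrix}a&0\\0&1-a\end{bmatrix},\qquad E_2=I-E_1,\qquad\tfrac12\le a\le1.$$

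Hypothesis (4) holds only for $a=1/2$. Here $c(A)=3$, and the weights are $(2a-1)$-scalar. By Corollary 1(ii), the three models converge for all splittings of the second type when $a\le2/3$.

For $0<\beta<1$, the matrices $M_1=\operatorname{diag}(\beta^{-1},1)A$ and $M_2=\operatorname{diag}(1,\beta^{-1})A$ define splittings of the second type. With one local iteration, the iteration matrix of Model A has the eigenvalue $(1-\beta)(3a-1)$. So the method diverges when $a>2/3$ and $\beta$ is small.

**Example 2.** The order $1/d$ of the exponent in Theorem 5 cannot be improved. Let $n=p=d+1$ and $0<\varrho<1$, and take

$$A=I-\frac\varrho d(\mathbf 1\mathbf 1^T-I),\qquad E_l=\frac{I+\eta\,e_le_l^T}{n+\eta},\qquad\eta=\frac{d(1-\varrho)}{2\varrho}.$$

With $z=\mathbf 1$ and $E=E_l$, expression (11) is zero for $m\ne l$ and positive for $m=l$. The family is therefore admissible. On the other hand, $\rho(J(t))=\varrho(1+\eta)^t$. For any fixed $t>2/d$, this exceeds $1$ when $\varrho$ is close to $1$.

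**Example 3.** Let $A$ be the five-point discretization of the Laplace equation on the unit square, with Dirichlet conditions and mesh width $h$. It has Property A, and $\varrho=\cos\pi h$. By Corollary 2, the exact range for $\varepsilon$-scalar weights is

$$\varepsilon\le\tan^2(\pi h/2).$$

Suppose now that the weights are the grid values of fixed positive continuous functions $\varphi_1,\dots,\varphi_p$ with sum $1$, and that $\varphi_1$ is not constant. We show that they admit divergence in Model A on every sufficiently fine grid.

Here $d=4$. Put $t=1/24$ and $f=\log\varphi_1$, so that $\gamma_{im}\gamma_{mi}\ge\exp|f_i-f_m|$. Apply Lemma 3 to $J(t)$ and its transpose, each taken with probability $1/2$. This bounds $\rho(J(t))$ from below by the spectral radius of the symmetric matrix $[J_{im}(\gamma_{im}\gamma_{mi})^{t/2}]$. Let $x$ be the Perron vector of $J$, given by the grid values of $\sin\pi s_1\,\sin\pi s_2$. The Rayleigh quotient at $x$ yields

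$$\rho(J(t))\ge\cos\pi h+\frac{t}{2\,x^Tx}\sum_{i,m}J_{im}\,x_ix_m\,|f_i-f_m|.$$

The function $f$ takes different values at two interior points of some horizontal or vertical line. By continuity, there is $\delta>0$ such that, for small $h$, it varies by at least $\delta$ along each of at least $\delta/h$ parallel grid segments on which $x\ge\delta$. Since $x^Tx\le h^{-2}$, we obtain

$$\rho(J(t))\ge1-\tfrac12\pi^2h^2+\delta'h$$

with $\delta'>0$ independent of $h$. For small $h$ this exceeds $1$, and Theorem 5 applies.

This does not conflict with the experiments in [8]. The splittings used there are regular, hence also of the first type, and for that type no hypothesis on the weights is needed.
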